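# The Exact Sample Complexity of Estimating an Ergodic Markov Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $1+o(1)$, the trajectory length needed to estimate a finite Markov kernel in the operator infinity norm. Consider chains with $d$ states, stationary probabilities at least $\pi_\star$ and pseudo-spectral gap at least $\gamma$. For large $d$, small error $\varepsilon$ and failure probability $\delta=e^{-o(d)}$, the minimax length is

$$\frac{1+o(1)}{\pi_\star}\max\left\{\frac{2d}{\pi\varepsilon^2},\ \frac{\ln(d/\delta)}{\gamma}\right\}.$$

We also obtain the exact asymptotics for all smaller $\delta$, where the maximum eventually turns into a sum, and for fixed $\varepsilon$ when $\delta=e^{-o(d)}$. The usual counting estimator can need twice the optimal length. For small $\varepsilon$, a simple thresholding of it is optimal.

## 1 Introduction

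Learning a distribution on $d$ points to $\ell_1$ error $\varepsilon$ takes on the order of $d/\varepsilon^2$ independent samples. The leading constant of the minimax expected loss is also known (Kamath et al., 2015; Han et al., 2015).

Less is known when the data form one trajectory of a Markov chain and every row of the kernel must be learned. Wolfer and Kontorovich (2021) proved that a length of order

$$\frac{\max\{d,\ln\frac1{\varepsilon\delta}\}}{\varepsilon^2\pi_\star}+\frac1{\gamma\pi_\star}\ln\frac{d\,\|\mu/\boldsymbol\pi\|_{2,\boldsymbol\pi}}{\delta}\tag{1.1}$$

suffices, where $\mu$ and $\boldsymbol\pi$ are the initial and stationary laws. They also proved that order $d/(\varepsilon^2\pi_\star)+d\ln d/\gamma$ is necessary at $\delta=1/10$. The two bounds differ by logarithms, by unspecified constants, and by a factor $1/(d\pi_\star)$ in the mixing term.

**Our contributions.** We replace these bounds by an asymptotic equality as $\varepsilon\to0$. It holds at every confidence level and requires neither reversibility nor a stationary start.

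The equality shows how the costs of precision and of mixing combine, which no bound up to constants can do. At moderate confidence only the larger cost is paid. At very high confidence the two costs add.

We also find the exact complexity of the estimator of Wolfer and Kontorovich, and the exact minimax complexity at fixed $\varepsilon$ and moderate confidence.

## 2 Definitions and notation

The state space is $[d]=\{1,\dots,d\}$ with $d\ge3$. We observe $X_0,\dots,X_m$ from a chain with kernel $M$ and initial law $\mu$. The $i$th row of $M$ is $M_i$, the point mass at $i$ is $e_i$, and

$$\|M-M'\|_\infty=\max_i\|M_i-M_i'\|_1 .$$

The stationary law is $\boldsymbol\pi=(\pi_i)$, and $\Pi$ is the matrix whose rows all equal $\boldsymbol\pi$. A plain $\pi$ is the number $3.14\ldots$ The hitting time of a set or state $S$ is $T_S=\min\{t\ge0:X_t\in S\}$.

With $\|\cdot\|_{\boldsymbol\pi}$ denoting the vector and operator norms of $\ell_2(\boldsymbol\pi)$, the pseudo-spectral gap (Paulin, 2015) is

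$$\gamma_{\mathsf{ps}}(M)=\max_{k\ge1}\frac{1-\|M^k-\Pi\|_{\boldsymbol\pi}^2}{k}.$$

Let $\mathcal M$ be the class of ergodic kernels on $[d]$ with $\min_i\pi_i\ge\pi_\star$ and $\gamma_{\mathsf{ps}}\ge\gamma$. The minimax risk and sample complexity are

$$\mathcal R_m=\inf_{M'}\sup_{M\in\mathcal M,\ \mu}\mathbb P\big(\|M'-M\|_\infty>\varepsilon\big),\qquad m^\star=\min\{m:\mathcal R_m\le\delta\},$$

where $M'$ ranges over matrix-valued, possibly randomized, estimators.

Throughout, $0<\gamma\le1/2$ and $0<\pi_\star\le1/(d+1)$. These two restrictions are used only in the lower bounds. Limits are taken along arbitrary sequences of parameters with $\delta$ bounded away from $1$.

For a standard normal $Z$ with distribution function $\Phi$, put

$$\Lambda(u)=\ln\mathbb E e^{u|Z|}=\frac{u^2}2+\ln(2\Phi(u)),\qquad I(y)=\sup_{u\ge0}\{uy-\Lambda(u)\}.$$

For $y\ge0$ we have $y^2/2-\ln2\le I(y)\le y^2/2$. With $y_0=\mathbb E|Z|=\sqrt{2/\pi}$, the function $I$ is a continuous increasing bijection from $[y_0,\infty)$ to $[0,\infty)$. Let $\psi$ be its inverse, and define

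$$L=\ln\frac d\delta,\qquad A=\frac d{\varepsilon^2}\,\psi\!\left(\frac Ld\right)^2,\qquad B=L\left(\frac2{\varepsilon^2}+\frac1\gamma\right).$$

It follows that

$$\max\{2d/\pi,\ 2L\}\le\varepsilon^2A\le2L+2d\ln2.\tag{2.1}$$

Finally, $N_{ij}$ is the number of observed transitions from $i$ to $j$, and $N_i=\sum_jN_{ij}$. The counting estimator of Wolfer and Kontorovich is $\widehat M(i,j)=N_{ij}/N_i$, with a uniform row when $N_i=0$. Its thresholded version is

$$\widetilde M_i=\begin{cases}\widehat M_i,&N_i>3L/\varepsilon,\\ e_i,&\text{otherwise.}\end{cases}$$

Neither estimator uses $\gamma$ or $\pi_\star$.

## 3 Main results

### 3.1 Estimation with vanishing error

In this subsection we assume

$$\varepsilon\to0,\qquad\pi_\star\to0,\qquad L\to\infty,\tag{3.1}$$

with no relation between the rates. This holds whenever $\varepsilon\to0$ and $d\to\infty$. It also allows a fixed $d$ with $\delta\to0$.

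**Theorem 3.1 (Upper bound).** *Assume (3.1) and fix $\eta>0$. Eventually, for every $m\ge(1+\eta)\max\{A,B\}/\pi_\star$, every $M\in\mathcal M$ and every initial law,*

$$\mathbb P\big(\|\widetilde M-M\|_\infty>\varepsilon\big)\le\delta .$$

**Remark 3.1.** Shrinking $\varepsilon,\delta,\pi_\star,\gamma$ by a universal factor puts any parameters within the range where Theorem 3.1 applies with $\eta=1$. Hence a length of order $(d+L)/(\varepsilon^2\pi_\star)+L/(\gamma\pi_\star)$ always suffices. This removes $\ln(1/\varepsilon)$ and the initial law from (1.1).

**Theorem 3.2 (Lower bound).** *Assume (3.1) and fix $\eta\in(0,1)$. Eventually, for $m\le(1-\eta)\max\{A,B\}/\pi_\star$, every estimator has error above $\varepsilon$ with probability greater than $\delta$ on some stationary chain in $\mathcal M$.*

Together the two theorems give

$$m^\star\sim\frac{\max\{A,B\}}{\pi_\star}.$$

At the two ends of the confidence scale, this reads

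$$\pi_\star m^\star\sim\begin{cases}\max\left\{\dfrac{2d}{\pi\varepsilon^2},\ \dfrac{\ln(d/\delta)}\gamma\right\},&\ln(1/\delta)=o(d),\\[3mm]\left(\dfrac2{\varepsilon^2}+\dfrac1\gamma\right)\ln\dfrac1\delta,&d=o(\ln(1/\delta)).\end{cases}$$

The first line has the same asymptotics for every fixed $\delta\in(0,1)$. So, as $d\to\infty$, the minimax risk falls from $1-o(1)$ to $o(1)$ within a window of relative width $o(1)$.

**Theorem 3.3 (The counting estimator).** *Assume (3.1). The least $m$ at which $\widehat M$ has worst-case failure probability at most $\delta$ is*

$$(1+o(1))\frac{\max\{A,B,2L/\gamma\}}{\pi_\star}.$$

When the mixing term dominates, $\widehat M$ therefore needs twice as many observations as $\widetilde M$.

### 3.2 Estimation with fixed error

For fixed $\varepsilon$, the constant $2/(\pi\varepsilon^2)$ is replaced by the solution of a scalar problem. Given a finitely supported law $\nu$ on $[0,\infty)$, draw $\lambda\sim\nu$ and then $Y\sim\mathrm{Poisson}(\lambda)$. Put

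$$b(\nu)=\inf_\phi\mathbb E|\phi(Y)-\lambda|,\qquad R(c)=\sup\{b(\nu):\nu\text{ has mean }c\}.$$

Both $b$ and $R$ are concave. The rules $\phi=0$ and $\phi(y)=y$ give $R(c)\le\min\{c,\sqrt c\}$. The uniform prior on $\{0,2c\}$ gives $R(c)\ge ce^{-2c}$. Hence, for $\varepsilon\in(0,1)$, the function $R(c)-\varepsilon c$ has a unique positive zero $c_\varepsilon$. It is positive on $(0,c_\varepsilon)$ and negative afterwards.

**Theorem 3.4.** *Fix $\varepsilon\in(0,1)$. If $d\to\infty$ and $\ln(1/\delta)=o(d)$, then*

$$m^\star\sim\frac1{\pi_\star}\max\left\{c_\varepsilon d,\ \frac{\ln(d/\delta)}\gamma\right\}.$$

**Remark 3.2.** The estimator behind Theorem 3.4 need not output a stochastic matrix. We do not determine the constant when $\varepsilon$ is fixed and $\ln(1/\delta)$ is of order $d$ or larger.

## 4 Overview of techniques

### 4.1 Upper bounds

The standard argument first guarantees many visits to each state and then applies a bound for independent samples. This loses a constant, because it allows a row to be both widely spread and very slow to reach. We show that no row is both.

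By Kac's formula, almost all the mass of $M_i$ lies on a set $S$ of states from which $i$ is reached quickly. The time to reach $i$ is then essentially the time to reach $S$, which is at most about $2/(\gamma|S|\pi_\star)$. There are three cases.

- If $|S|=1$, the row is close to $e_i$ and can be guessed without a visit. This is the purpose of thresholding.
- If $|S|$ is small but at least $2$, only a few directions of error matter. A drift inequality controls the visits and the error jointly, and gives $B$.
- If $|S|$ is large, the number of visits has negligible downward fluctuations. The problem reduces to independent sampling, which gives $A$.

### 4.2 Lower bounds

We use three families. A single rare state with a random row gives $A$. Many slowly reached pairs of states give $L/\gamma$. A single such pair containing a slightly biased coin gives the sum in $B$. In this last family the likeliest failure combines two rare events: the pair is visited too little, and the coin looks fair.

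## 5 Related work

The problem and the bound (1.1) are due to Wolfer and Kontorovich (2021). Chan et al. (2021) bounded the sample complexity for irreducible chains by the $k$-cover time. They estimated that time up to constants for reversible chains and up to logarithms in general. Wolfer (2024) gave empirical, instance-dependent confidence bounds. Gupta et al. (2026) study the private version of the problem, and note that the term $1/(\gamma\pi_\star)$ in their item-level upper bound is absent from their lower bound. To our knowledge, no earlier work identifies the leading constant for this loss.

Other losses are treated by Hao et al. (2018), who obtain sharp asymptotics for smooth $f$-divergences when all transition probabilities are bounded below, by Huang and Li (2024), and by Bensimon et al. (2026).

Several of our ingredients are borrowed.

- The rare-state family of Section 6.2 is that of Wolfer and Kontorovich; see also Hao et al. Gupta et al. use the same simulation from independent samples.
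- Coupon-collector lower bounds with sticky states appear in Hsu et al. (2019) and in Wolfer and Kontorovich.
- Lemma 6.1 adapts a classical hitting-time bound for reversible chains (Aldous and Fill, 2002).
- For independent samples, the constant $\sqrt{2/\pi}$ and Dirichlet priors appear in Kamath et al. (2015). The union bound over subsets is from Weissman et al. (2003), and Poissonized product priors are used by Han et al. (2015).
- The reduction to a scalar Bayes problem in Theorem 3.4 follows the method of Donoho and Johnstone (1994).

## 6 Proofs

### 6.1 Proof of Theorem 3.1

Fix $M\in\mathcal M$ and a state $i$. Write $H=\max_x\mathbb E_xT_i$, and $\Sigma_f=\sum_jN_{ij}f(j)$ for $f:[d]\to\mathbb R$. Kac's return-time formula states that

$$\sum_jM(i,j)\,\mathbb E_jT_i=\frac1{\pi_i}-1.\tag{6.1}$$

**Lemma 6.1 (Hitting a set).** *For every nonempty $S$ and every $x$,*

$$\mathbb E_xT_S\le\frac2\gamma\left(\frac1{\boldsymbol\pi(S)}+\ln\frac1{\pi_\star}+2\right).$$

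*Proof.* Let $k$ attain the pseudo-spectral gap. Put $P=M^k$ and $\lambda=\|P-\Pi\|_{\boldsymbol\pi}$, so that $1-\lambda\ge k\gamma/2$. Let $h(x)$ be the expected hitting time of $S$ for the kernel $P$. Then $\mathbb E_xT_S\le kh(x)$.

Write $\bar h=\boldsymbol\pi(h)$ and $h_0=h-\bar h$. Since $h=0$ on $S$ and $h-Ph=1$ off $S$,

$$\bar h=\langle h,h-Ph\rangle_{\boldsymbol\pi}\ge(1-\lambda)\|h_0\|_{\boldsymbol\pi}^2\ge(1-\lambda)\boldsymbol\pi(S)\bar h^2 .$$

Thus $\bar h\le1/((1-\lambda)\boldsymbol\pi(S))$ and $\|h_0\|_{\boldsymbol\pi}\le1/((1-\lambda)\sqrt{\pi_\star})$. For every integer $t\ge1$,

$$h(x)\le t+P^th(x)\le t+\bar h+\frac{\lambda^t}{(1-\lambda)\pi_\star}.$$

Take $t=\lceil\ln(1/\pi_\star)/(1-\lambda)\rceil$ and multiply by $k$. $\square$

**Lemma 6.2 (Drift inequality).** *Suppose that $f\le b$ with $b\ge0$, and that $\sum_jM(i,j)e^{f(j)}\le1-\theta$ with $\theta\in(0,1)$. For every $D\ge e^b/(\theta\pi_i)$ and every initial law,*

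$$\mathbb Ee^{\Sigma_f}\le\left(1+\frac HD\right)\exp\left(-\frac m{D+H}\right).$$

*Proof.* Let $K$ be $M$ with its $i$th row replaced by $(M(i,j)e^{f(j)})_j$. Then $\mathbb Ee^{\Sigma_f}=\mu K^m\mathbf 1$. Put $V(x)=D+\mathbb E_xT_i$. For $x\ne i$ we have $KV(x)=V(x)-1$. By (6.1),

$$KV(i)\le(1-\theta)D+e^b(1/\pi_i-1)\le D-1=V(i)-1 .$$

Since $D\le V\le D+H$, we get $KV\le(1-1/(D+H))V$. Iterate this and use $\mathbf 1\le V/D$. $\square$

**Proposition 6.3 (Dichotomy).** *Assume (3.1) and fix $\eta>0$. Let $F\ge B$ and $m\pi_\star\ge(1+2\eta)F$. Uniformly in $M$, $\mu$ and $i$,*

$$\min\Big\{\mathbb P\big(\|\widetilde M_i-M_i\|_1>\varepsilon\big),\ \mathbb P\big(N_i\le(1+\eta)F\big)\Big\}=o(e^{-L}).$$

*Proof.* Define

$$S=\{j:\mathbb E_jT_i\le\varepsilon^{-3/2}/\pi_\star\},\qquad r=|S|,\qquad q=M_i(S^c),\qquad\hat q=\widehat M_i(S^c).$$

Then $i\in S$. By (6.1) and Markov's inequality, $q\le\varepsilon^{3/2}$. The chain can reach $i$ by first reaching $S$, so Lemma 6.1 gives

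$$\pi_\star H\le\frac2{\gamma r}+\frac{2\pi_\star}\gamma\left(\ln\frac1{\pi_\star}+2\right)+\varepsilon^{-3/2}=\frac2{\gamma r}+o(B/L).$$

Applying Lemma 6.2 with $D=\max\{e^b/(\theta\pi_\star),H/L\}$ yields

$$\mathbb Ee^{\Sigma_f}\le(1+L)\exp\left(-\frac{(1+2\eta)F}{2/(\gamma r)+e^b/\theta+o(B/L)}\right).\tag{6.2}$$

*Case $r=1$.* Here $\|e_i-M_i\|_1=2q\le\varepsilon$ and $\|\widehat M_i-M_i\|_1\le2\max\{q,\hat q\}$. So $\widetilde M_i$ can fail only if $N_i>3L/\varepsilon$ and $\hat q>\varepsilon/2$.

The function $f=\mathbf 1_{S^c}-2q$ satisfies $\sum_jM(i,j)e^{f(j)}\le1$, so $\mathbb Ee^{\Sigma_f}\le1$. On the failure event, $\Sigma_f\ge(3/2-o(1))L$. Markov's inequality bounds the failure probability by $o(e^{-L})$.

*Case $2\le r\le\sqrt L$.* We have

$$\|\widehat M_i-M_i\|_1\le2\hat q+2\max_{J\subseteq S}\big(\widehat M_i(J)-M_i(J)\big).$$

Put $a=\varepsilon/2-\varepsilon^{5/4}$. Failure implies one of the following $2+2^r$ events. To each we attach a function satisfying the hypotheses of Lemma 6.2.

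- (a) $N_i\le3L/\varepsilon$. Take $f\equiv-\varepsilon^{3/2}$, with $b=0$ and $\theta=\varepsilon^{3/2}/2$.
- (b) $\hat q>\varepsilon^{5/4}$. Take $f=\mathbf 1_{S^c}-\varepsilon^{5/4}$, with $b=1$ and $\theta=\varepsilon^{5/4}/2$. This is valid because $q=o(\varepsilon^{5/4})$.
- (c) $\widehat M_i(J)-M_i(J)>a$ for a given $J\subseteq S$. Take $f=4a(\mathbf 1_J-M_i(J)-a)$, with $b=4a$ and $\theta=1-e^{-2a^2}$. This is valid by Hoeffding's lemma.

Each event implies $\Sigma_f\ge-3L\sqrt\varepsilon$ for its function. In each, $e^b/\theta\le(2+o(1))/\varepsilon^2$. As $r\ge2$, the denominator in (6.2) is at most $(1+o(1))B/L$. The failure probability is therefore at most

$$(2+2^{\sqrt L})\,e^{-(1+2\eta)L+o(L)}=o(e^{-L}).$$

*Case $r>\sqrt L$.* Take $f\equiv-s$ with $s=2L/(\eta F)\le\varepsilon^2/\eta$, and take $b=0$ and $\theta=1-e^{-s}$. The denominator in (6.2) is $(1+o(1))/s$. Hence

$$\mathbb P\big(N_i\le(1+\eta)F\big)\le e^{s(1+\eta)F}\,\mathbb Ee^{-sN_i}\le e^{-2L+o(L)}.\qquad\square$$

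**Conclusion of the proof.** Since $\eta$ is arbitrary, we may assume $m\pi_\star\ge(1+2\eta)F$ with $F=\max\{A,B\}$. As $de^{-L}=\delta$, it suffices to show that each row fails with probability $o(e^{-L})$. By Proposition 6.3, we need only bound the probability of failing while $N_i>(1+\eta)F$.

On that event, $N_i\ge n:=\lceil(1+\eta)A\rceil>3L/\varepsilon$, so $\widetilde M_i=\widehat M_i$. Extend the trajectory indefinitely. By the strong Markov property, the states following successive visits to $i$ are independent with law $M_i$ (Billingsley, 1961). Lemma 6.4 below therefore applies, with $y\ge\sqrt{1+\eta}\,\psi(L/d)$.

The function $(I(\sqrt{1+\eta}\,z)-I(z))/z^2$ is continuous and positive on $[y_0,\infty)$, and tends to $\eta/2$. It is thus at least some $\kappa_\eta>0$, which gives

$$dI(y)\ge L+\kappa_\eta\varepsilon^2A.$$

By (2.1), $\varepsilon^2A\to\infty$, and the other terms in the exponent of Lemma 6.4 are $o(\varepsilon^2A)$. The bound of that lemma is therefore $o(e^{-L})$. $\square$

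**Lemma 6.4 (Independent samples).** *Let $\hat p_k$ be the empirical law of the first $k$ of a sequence of independent samples from a law $p$ on $[d]$. For $\varepsilon\le1$, $n\ge1$ and $y=\varepsilon\sqrt{n/d}$,*

$$\mathbb P\Big(\sup_{k\ge n}\|\hat p_k-p\|_1>\varepsilon\Big)\le4\exp\big(-dI(y)+2\varepsilon\sqrt n+n\varepsilon^3+Cd\sqrt\varepsilon\big),$$

*where $C$ is a universal constant.*

*Proof.* We first show that, for $Y\sim\mathrm{Poisson}(\lambda)$ and $0<t\le1$,

$$\ln\mathbb Ee^{t|Y-\lambda|}\le\Lambda(t\sqrt\lambda)+\lambda t^3+C\sqrt t.\tag{6.3}$$

Exponential tilting gives

$$\mathbb Ee^{t|Y-\lambda|}\le e^{\lambda(e^t-1-t)}\Big[\mathbb P\big(\mathrm{Poisson}(\lambda e^t)\ge\lambda\big)+\mathbb P\big(\mathrm{Poisson}(\lambda e^{-t})<\lambda\big)\Big].\tag{6.4}$$

If $\lambda\ge1/t$, the Berry–Esseen theorem bounds each probability by

$$\Phi\big(2\sqrt\lambda\sinh(t/2)\big)+O(\sqrt t)=\Phi(t\sqrt\lambda)+O(\sqrt t).$$

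The equality uses $2\sinh(t/2)\le t(1+t^2)$ and $z\Phi'(z)\le1$. Then (6.3) follows from $2\Phi(t\sqrt\lambda)\ge1$ and $e^t-1-t\le t^2/2+t^3$.

If $\lambda<1/t$, use (6.4) with $\sqrt t$ in place of $t$ to get $\mathbb Ee^{\sqrt t|Y-\lambda|}\le2e$. Jensen's inequality gives $\mathbb Ee^{t|Y-\lambda|}\le(2e)^{\sqrt t}$, so (6.3) holds again.

Now let $N\sim\mathrm{Poisson}(n)$ be independent of the samples, and let $\mathbf Y$ be the count vector of the first $N$ samples. Its coordinates are independent $\mathrm{Poisson}(np_j)$ variables. The map $v\mapsto\Lambda(\sqrt v)$ is concave, because $\ln\Phi$ is concave and increasing. Summing (6.3) therefore gives

$$\ln\mathbb Ee^{t\|\mathbf Y-np\|_1}\le d\Lambda\big(t\sqrt{n/d}\big)+nt^3+Cd\sqrt t.$$

The process $D_k=k\|\hat p_k-p\|_1$ is the norm of a martingale, so $\mathbb Ee^{tD_k}$ is nondecreasing in $k$. Also $D_N\le\|\mathbf Y-np\|_1+|N-n|$. Since $n$ is a median of $N$, Chebyshev's inequality gives $\mathbb P(n\le N\le n+2\sqrt n)\ge1/4$. Consequently

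$$\mathbb Ee^{tD_n}\le4e^{2t\sqrt n}\,\mathbb Ee^{t\|\mathbf Y-np\|_1}.$$

Finally, $(\hat p_k)$ is a reverse martingale. By Doob's inequality, the probability in the lemma is at most $e^{-tn\varepsilon}\mathbb Ee^{tD_n}$. Choose $t=u\sqrt{d/n}$, where $u$ attains the supremum defining $I(y)$. Since $\Lambda'(u)\ge u$, we have $u\le y$, and so $t\le\varepsilon$. (If $u=0$, the claim is trivial.) $\square$

### 6.2 Proof of Theorem 3.2 (part 1): the term $A$

In all lower bounds it suffices to treat the largest allowed $m$, and we may pass to subsequences. We use the following two-point estimate twice.

**Lemma 6.5.** *Let $\sigma_1,\sigma_2,\dots$ be independent fair signs, and let $0<a\le1/2$. With probability at least $3/4$, for all $\ell\le n$ and both choices of sign,*

$$\prod_{j\le\ell}(1\pm a\sigma_j)\ge\exp\big(-na^2/2-2a\sqrt n-na^3\big).$$

*Proof.* By Kolmogorov's inequality, with probability at least $3/4$ the first $n$ partial sums are all at most $2\sqrt n$ in absolute value. Now use $\ln(1+z)\ge z-z^2/2-|z|^3$ for $|z|\le1/2$. $\square$

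These products are the likelihood ratios of signs with mean $\pm a$ against fair signs. If two parameters are more than twice the tolerance apart, then the two failure probabilities of any estimator sum to at least

$$\mathbb E_0\min\{d\mathbb P_+/d\mathbb P_0,\ d\mathbb P_-/d\mathbb P_0\},\tag{6.5}$$

where $\mathbb P_\pm$ are the laws of the data and $\mathbb P_0$ dominates both.

**Reduction to independent samples.** Let $k=d-1$, and let $p$ be a law on $[k]$. From every state, the kernel $M^{(p)}$ moves to $d$ with probability $\pi_\star$. Otherwise it draws from $p$ if the current state is $d$, and uniformly from $[k]$ if not.

This kernel satisfies $(M^{(p)})^2=\Pi$, so $\gamma_{\mathsf{ps}}\ge1/2$. Moreover $\pi_d=\pi_\star$, and $\pi_j\ge(1-\pi_\star)^2/(d-1)\ge1/(d+1)$ for $j\le k$. Hence $M^{(p)}\in\mathcal M$.

Starting at state $1$ at time $-2$ produces a stationary trajectory. The number of draws from $p$ that it uses is dominated by $\mathrm{Binomial}(m+2,\pi_\star)$. That number depends only on the coins deciding the moves to $d$. Condition on these coins and rescale the estimated last row. This gives the following statement.

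> $(*)$ Suppose $n\to\infty$ and $\limsup m\pi_\star/n<1$. For any prior on $p$, the Bayes failure probability for the chain is at least $1-o(1)$ times that of estimating $p$ from $n$ independent samples to error $\varepsilon_1=\varepsilon/(1-\pi_\star)$.

Take $m=\lfloor(1-\eta)A/\pi_\star\rfloor$ and $n=\lfloor(1-\eta/2)A\rfloor$. We may assume $L/d\to x\in[0,\infty]$.

**The case $x=\infty$.** Here $A\sim2L/\varepsilon^2$ and $\delta=e^{-L+o(L)}$. Use the two laws $(\frac{1\pm a}2,\frac{1\mp a}2,0,\dots,0)$ with $a=\varepsilon_1+\varepsilon^2$. By Lemma 6.5 and (6.5), the Bayes failure probability is at least $e^{-(1-\eta/2)L-o(L)}\gg\delta$.

**The case $x<\infty$.** Now $d\to\infty$ and

$$\varepsilon\sqrt{n/d}\to y:=\sqrt{1-\eta/2}\;\psi(x).$$

Give $p$ the Dirichlet prior with all parameters $1/\varepsilon$. Given the counts $Y_j$, the posterior is Dirichlet with parameters $\alpha_j=Y_j+1/\varepsilon$. Their sum is $s=n+k/\varepsilon\sim n$.

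Under the prior, $\operatorname{Var}p_j\le\varepsilon/k^2$. Jensen's inequality, applied to the posterior mean, gives $\mathbb E\sum_j|\alpha_j/s-1/k|\le\sqrt\varepsilon$. Since $\sqrt{vw}\ge\min\{v,w\}$, with probability $1-o(1)$ the data satisfy

$$\sum_j\sqrt{\alpha_j}\ge(1-\varepsilon^{1/4})\sqrt{sk}.\tag{6.6}$$

Fix such data and any estimate $\hat p$. All bounds below are uniform in both. Under the posterior we can write $p=G/\sum_jG_j$ with independent $G_j\sim\mathrm{Gamma}(\alpha_j,1)$. Put $\xi_j=(G_j-\alpha_j)/\sqrt{\alpha_j}$ and $z_j=(s\hat p_j-\alpha_j)/\sqrt{\alpha_j}$. Then

$$s\|p-\hat p\|_1\ge\|G-s\hat p\|_1-\|G-sp\|_1=\sum_j\sqrt{\alpha_j}\,|\xi_j-z_j|-\Big|\sum_j\sqrt{\alpha_j}\,\xi_j\Big|.\tag{6.7}$$

Let $E$ be the event that the right side exceeds $s\varepsilon_1=(y+o(1))\sqrt{sk}$. The estimate fails on $E$.

Call a law for $(\xi_j)$ *admissible* if its coordinates are independent and centered, have uniformly bounded variances, and satisfy $\inf_z\mathbb E|\xi_j-z|\ge y'$ for a constant $y'>y$. Under such a law, both sums in (6.7) have variance $O(s)$. By (6.6) and Chebyshev's inequality, $E$ then has probability $1-O(1/k)$.

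Suppose $x=0$, so that $y<y_0$. As $\alpha_j\ge1/\varepsilon\to\infty$, the $\xi_j$ converge in law to $Z$, uniformly in $j$. They have unit variance, so the convergence also holds in the Wasserstein-1 distance. Hence $\inf_z\mathbb E|\xi_j-z|\to y_0$, and the posterior itself is admissible. The failure probability tends to $1$.

Suppose $x>0$. Choose $y_1$ strictly between $\max\{y,y_0\}$ and $\psi(x)$, and choose $u$ with $\Lambda'(u)=y_1$. The law with density $e^{u|z|-\Lambda(u)}$ relative to the standard normal is symmetric. It has mean absolute value $y_1$ and relative entropy $I(y_1)<x$. Condition it on a large symmetric interval to obtain a law $\nu$ whose mean absolute value still exceeds $y$ and whose relative entropy is still below $x$.

By symmetry, $Q=\nu^{\otimes k}$ is admissible. By Stirling's formula, standardized Gamma densities converge locally uniformly to the normal density. So the posterior law $P$ of $(\xi_j)$ eventually satisfies $D_{KL}(Q\|P)\le x'd$ for a constant $x'<x$. The data-processing inequality gives

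$$\ln\frac1{P(E)}\le\frac{x'd+\ln2}{Q(E)}=(x'+o(1))d.$$

Since $\ln(1/\delta)=(x+o(1))d$, we get $P(E)\gg\delta$.

In every case, $(*)$ completes the argument. $\square$

### 6.3 Proof of Theorem 3.2 (part 2): the term $L/\gamma$

Here we assume only that $\gamma\to0$, $\pi_\star\to0$, $L\to\infty$ and $\limsup\varepsilon<1$. We show that $m\le(1-\eta)L/(\gamma\pi_\star)$ is insufficient.

Let $g_0=1-\sqrt{1-\gamma}\sim\gamma/2$. Let $\boldsymbol\pi$ give mass $\pi_\star$ to each of $1,\dots,d-1$ and the remaining mass to $d$. Form $\lfloor(d-1)/2\rfloor\ge d/4$ disjoint pairs in $[d-1]$. Let $W$ be a permutation matrix that either fixes or swaps each pair, according to independent fair bits, and fixes all other states. Put

$$M=(1-g_0)W+g_0\Pi .$$

This kernel is reversible with stationary law $\boldsymbol\pi$, and $\|M-\Pi\|_{\boldsymbol\pi}\le1-g_0$. Hence $M\in\mathcal M$.

A stationary trajectory misses a given pair with probability

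$$\rho=(1-2\pi_\star)(1-2g_0\pi_\star)^m\ge e^{-(1-\eta)L-o(L)}.$$

It misses two given pairs with probability $(1-4\pi_\star)(1-4g_0\pi_\star)^m\le\rho^2$.

Let $U$ be the number of missed pairs. Given the trajectory, their bits remain independent and fair. The two possible rows of a paired state are at distance $2(1-g_0)>2\varepsilon$. So any estimator succeeds with conditional probability at most $2^{-U}$.

Let $V$ be $\mathrm{Binomial}(U,1/2)$ given $U$. The bound for two pairs gives $\mathbb EV^2\le\mathbb EV+(\mathbb EV)^2$. The failure probability is therefore at least

$$1-\mathbb E2^{-U}=\mathbb P(V\ge1)\ge\frac{\mathbb EV}{1+\mathbb EV}.$$

Since $\mathbb EV\ge d\rho/8\ge\delta e^{\eta L-o(L)}$, this eventually exceeds $\delta$. $\square$

### 6.4 Proof of Theorem 3.2 (part 3): the term $B$

Pass to a subsequence along which $\gamma/\varepsilon^2$ and $L/d$ converge in $[0,\infty]$.

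- If $\gamma/\varepsilon^2\to\infty$, then $B\sim2L/\varepsilon^2\le A$, and part 1 applies.
- If $\gamma/\varepsilon^2\to0$, then $B\sim L/\gamma$, and part 2 applies.
- If $\gamma\asymp\varepsilon^2$ and $L/d\to0$, then $B=o(A)$, and part 1 applies.

There remains the case $\gamma\asymp\varepsilon^2$ and $d=O(L)$, in which $\delta=e^{-L+o(L)}$. Let $m=\lfloor(1-\eta)B/\pi_\star\rfloor$.

**Construction.** With $g_0$ as in Section 6.3, put

$$a=\varepsilon+\varepsilon^2,\qquad w=\frac{2\pi_\star}{1-a},\qquad g=\frac{g_0}{1-a}.$$

Let $\nu$ give mass $w/2$ to each of $1$ and $2$, and spread the rest evenly over the other states. Let $W_\pm$ fix every state $j\ge3$ and act on $\{1,2\}$ by

$$\frac12\begin{pmatrix}1\pm a&1\mp a\\1&1\end{pmatrix}.$$

The kernel $M_\pm$ *refreshes* with probability $g$, drawing the next state from $\nu$. Otherwise it follows $W_\pm$. Since $g=O(\varepsilon^2)$, we have $\|M_+-M_-\|_\infty=2(1-g)a>2\varepsilon$.

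**Membership in $\mathcal M$.** For $j\ge3$, the stationarity equations give $\pi_j=(1-w)/(d-2)$. This is at least $1/(d+1)$ because $w\le3\pi_\star$. The equations also give $\pi_1+\pi_2=w$ and $|\pi_1-\pi_2|\le aw$. Hence $\min_j\pi_j\ge\pi_\star$ and $\nu\ge(1-a)\boldsymbol\pi$.

If $\boldsymbol\pi(f)=0$, then

$$\|M_\pm f\|_{\boldsymbol\pi}^2=(1-g)^2\operatorname{Var}_{\boldsymbol\pi}(W_\pm f)\le(1-g)^2(\boldsymbol\pi W_\pm)(f^2)=(1-g)(\boldsymbol\pi-g\nu)(f^2).$$

The right side is at most $(1-g_0)^2\|f\|_{\boldsymbol\pi}^2$. Thus $\gamma_{\mathsf{ps}}(M_\pm)\ge\gamma$.

**Time spent in the pair.** Condition on $X_0\notin\{1,2\}$. Under both kernels this event has probability $1-w$ and yields the same initial law. The indicator of $\{X_t\in\{1,2\}\}$ is a two-state chain determined by the refreshes. Its entry probability is $gw$ and its exit probability is $g(1-w)$. Let $U$ be the time spent in $\{1,2\}$ up to time $m$, and put

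$$u=m\pi_\star\gamma\asymp L,\qquad\beta=\frac\gamma{\gamma+\varepsilon^2/2},\qquad\tau=\lfloor\beta^2mw\rfloor,\qquad\ell=\lfloor\beta u\rfloor .$$

Drive the indicator by two independent sequences of trials, one for entries and one for exits. Suppose the first $m$ entry trials and the first $\tau$ exit trials each contain exactly $\ell$ successes. Then at most $\ell$ sojourns begin by time $m$, and their total length is at most $\tau$. Hence

$$\mathbb P(U\le\tau)\ge\mathbb P\big(\mathrm{Binomial}(m,gw)=\ell\big)\,\mathbb P\big(\mathrm{Binomial}(\tau,g(1-w))=\ell\big).$$

The two means are asymptotic to $u$ and $\beta^2u$, and both success probabilities tend to zero. Stirling's formula gives

$$\ln\mathbb P(U\le\tau)\ge-u(\beta\ln\beta-\beta+1)-u(-\beta\ln\beta-\beta+\beta^2)-o(L)=-u(1-\beta)^2-o(L).$$

**Testing the coin.** Reveal the refresh times to the estimator, which can only help it. Each non-refresh step from state $1$ reads the next sign of an independent sequence, and stays at $1$ exactly when that sign is positive. The signs have mean $\pm a$ under $M_\pm$. Let $\mathbb P_0$ be the same construction with fair signs. If $N$ signs are read, then

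$$\frac{d\mathbb P_\pm}{d\mathbb P_0}=\prod_{j\le N}(1\pm a\sigma_j).$$

Under $\mathbb P_0$, given the indicator process, the positions within the pair are independent and uniform. So $N$ is dominated by $\mathrm{Binomial}(U,1/2)$. Put $n=\lceil\tau/2+\sqrt\tau\rceil$. Chebyshev's inequality gives $\mathbb P_0(N\le n\mid U\le\tau)\ge3/4$.

The sign sequence is independent of $U$. Given $U\le\tau$, the event of Lemma 6.5 and the event $N\le n$ therefore hold together with probability at least $1/2$. By (6.5), the two failure probabilities sum to at least

$$\exp\left(-u(1-\beta)^2-\frac{na^2}2-o(L)\right)=\exp\left(-m\pi_\star\Big[\gamma(1-\beta)^2+\frac{\varepsilon^2\beta^2}2\Big]-o(L)\right).$$

By the choice of $\beta$, the bracket equals $(1/\gamma+2/\varepsilon^2)^{-1}=L/B$. The sum is thus at least $e^{-(1-\eta)L-o(L)}\gg\delta$. This completes the proof of Theorem 3.2. $\square$

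### 6.5 Proof of Theorem 3.3

**Upper bound.** Repeat Section 6.1 with $F=\max\{A,B,2L/\gamma\}$. When $r\ge2$, that proof already bounds the probability of $N_i\le3L/\varepsilon$, so it applies to $\widehat M$ as well.

When $r=1$, failure of $\widehat M_i$ implies $N_i=0$ or $\hat q>\varepsilon/2$. Either way, $\Sigma_f\ge0$ for the function in (b). For that function the denominator in (6.2) is $2/\gamma+o(B/L)\le(1+o(1))F/L$. The row therefore fails with probability $o(e^{-L})$.

**Lower bound.** By Theorem 3.2 we may assume $2L/\gamma\ge B$, which forces $\gamma\to0$. Use the kernel of Section 6.3 with $W$ the identity, and let $m\le2(1-\eta)L/(\gamma\pi_\star)$. Each state in $[d-1]$ is missed with probability

$$(1-\pi_\star)(1-g_0\pi_\star)^m\ge e^{-(1-\eta)L-o(L)}.$$

These events are pairwise negatively correlated. By the second-moment bound of Section 6.3, some state is missed with probability greater than $\delta$. Its estimated row is uniform, and so has error at least $1-g_0-1/d>\varepsilon$. $\square$

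### 6.6 Proof of Theorem 3.4

**A rule for independent samples.** Fix $c>c_\varepsilon$, and let $\lambda\mapsto\alpha+\beta\lambda$ be a supporting line of $R$ at $c$. Since $R\ge0$ on $[0,\infty)$, we have $\alpha,\beta\ge0$.

Fix $K\ge1$. Consider the payoff $\mathbb E|\phi(Y)-\lambda|-\beta\,\mathbb E\lambda$, where $\phi$ ranges over the compact convex set $[0,K]^{\mathbb N}$ and the prior is finitely supported on $[0,K]$. The payoff is continuous and convex in $\phi$, and affine in the prior. The minimax theorem (Fan, 1953) therefore lets us exchange the minimum and the supremum. For each prior the minimum is at most $\alpha$. So some $\phi$ has risk at most $\alpha+\beta\lambda$ at every $\lambda\le K$.

Redefine $\phi(y)=y$ for $y>K/2$. For $\lambda\le K$, the Cauchy–Schwarz and Markov inequalities show that this adds at most $\lambda\sqrt{2/K}$ to the risk. For $\lambda>K$, the risk is at most

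$$\sqrt\lambda+\lambda\,\mathbb P(Y\le\lambda/2)\le\sqrt\lambda+4.$$

The new rule is therefore Lipschitz, with risk at most $\alpha+(\beta+5/\sqrt K)\lambda$ for all $\lambda\ge0$.

Let $n=\lceil cd\rceil$, and estimate $p_j$ by $\phi(Y_j)/n$, where $Y_j$ is the count of $j$. With a $\mathrm{Poisson}(n)$ number of samples, the expected $\ell_1$ error is at most $R(c)/c+5/\sqrt K$. Choose $K$ so that this is below $\varepsilon$.

Since $\phi$ is Lipschitz, using exactly $n$ samples changes the expected error by $O(n^{-1/2})$. McDiarmid's inequality then bounds the failure probability by $e^{-\Omega(d)}=o(e^{-L})$, uniformly in $p$.

**Upper bound.** Put $\varepsilon'=(L/d)^{1/4}\to0$. If $N_i\ge n$, apply the rule above to the first $n$ successors of $i$. Otherwise use $\widetilde M_i$ with the parameter $\varepsilon'$.

At error $\varepsilon'$, condition (3.1) holds and $B$ becomes $B'=L/\gamma+o(d)$. Apply Proposition 6.3 at error $\varepsilon'$ with

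$$F=\max\{n,B'\}\sim\max\{cd,L/\gamma\}.$$

Row $i$ can fail in two ways. The independent-sample rule may fail, or we may have both $N_i<n$ and $\|\widetilde M_i-M_i\|_1>\varepsilon'$. When $m\pi_\star\ge(1+2\eta)F$, each has probability $o(e^{-L})$. Sum over the rows, then let $c\downarrow c_\varepsilon$ and $\eta\downarrow0$.

**Lower bound.** Along a subsequence with $L/\gamma\ge c_\varepsilon d$, we have $\gamma\to0$, and Section 6.3 gives the bound. It remains to prove the term $c_\varepsilon d$.

Take $0<c<c'<c_\varepsilon$ and a prior $\nu$ of mean $c'$ with $b(\nu)>\varepsilon c'$. With $k=d-1$, draw $\lambda_1,\dots,\lambda_k$ independently from $\nu$. Put $p=\lambda/\sum_j\lambda_j$, defined arbitrarily if the sum vanishes. Given $\lambda$, draw independent $Y_j\sim\mathrm{Poisson}(\lambda_j)$.

Given $\lambda$ and the total count, the counted points in random order form an independent sample from $p$. Their number is at least $n=\lfloor cd\rfloor$ with probability $1-o(1)$. So it suffices to show that every estimator $\hat p$ based on $(Y_j)$ fails with probability $1-o(1)$.

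Given $(Y_j)$, the $\lambda_j$ are independent and bounded. Hence $\sum_j|c'k\hat p_j-\lambda_j|$ has conditional variance $O(k)$. By the law of large numbers, its conditional mean is at least

$$\sum_j\inf_z\mathbb E\big[|z-\lambda_j|\,\big|\,Y_j\big]=(b(\nu)+o_{\mathbb P}(1))k.$$

Also $\|c'kp-\lambda\|_1=|c'k-\sum_j\lambda_j|=o_{\mathbb P}(k)$. Therefore

$$\|\hat p-p\|_1\ge b(\nu)/c'-o_{\mathbb P}(1),$$

which exceeds $\varepsilon/(1-\pi_\star)$ with probability tending to $1$. By $(*)$, $m^\star\ge(1-o(1))cd/\pi_\star$. Let $c\uparrow c_\varepsilon$. $\square$
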